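# Which working covariances improve on independence in bias-corrected GEE for single-index models with clustered data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-corrected generalized estimating equations for single-index models remove the unknown link with a smoother that ignores the clusters, and then weight the residuals by a working covariance $R$. We ask which choices of $R$ are guaranteed to do at least as well as working independence when the covariates may be dependent within a cluster. If $\Sigma$ is the error covariance, the generalized variance never increases if and only if $R^{-1}$ is proportional to $I-\theta\Sigma$ with $0\le\theta\le 2/(3\lambda_{\max}(\Sigma))$. Every other choice makes all coefficients less precise in some design. The true covariance usually fails this test: it can be worse than independence by a factor of about $\kappa/16$ when its condition number $\kappa$ is large. We also find the exact worst-case efficiency loss of every $R$, and show that even an optimal combination of all bias-corrected equations has the same worst case as $R=\Sigma$. An explicit one-step correction does at least as well as independence for every contrast and every design.

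**Keywords and phrases:** Generalized estimating equation; Kantorovich inequality; Longitudinal data; Single-index model; Working independence.

## 1 Introduction

Responses from one subject or household are usually correlated, and so are the covariates. A common regression model for such data is the single-index model
$$
Y_{ij}=g(X_{ij}^T\beta_0)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i, \tag{1.1}
$$
where the link $g$ is unknown and $\beta_0$ is a unit vector in $\mathbb R^p$, $p\ge2$.

Lai, Wang and Lian (2012) estimate $\beta_0$ by the bias-corrected generalized estimating equations (GEE) of Li et al. (2010). The method smooths responses and covariates against the index as if all observations were independent. The correlation enters afterwards, through a working covariance $R$. The same construction appears in Lai, Li and Lian (2013), Li, Lai and Lian (2015) and Chen et al. (2015).

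The purpose of $R$ is to improve on working independence. Lai et al. (2012) state that the true covariance is the most efficient choice, and Chen et al. (2015, Corollary 1) obtain, under their assumptions, that it improves on unweighted estimation. Young and Shah (2024) study similar residual weighting in partially linear models and show that *misspecified* weights can do harm. Their model excludes the possibility that other cluster members help to predict a residualized covariate.

For partially linear models, Lin and Carroll (2001) showed that profile-kernel GEE generally requires undersmoothing and is not semiparametrically efficient, even with the true covariance. Efficient methods build the correlation into the smoother (Wang, Carroll and Lin, 2005; Huang, Zhang and Zhou, 2007; Cai and Wang, 2019). These results do not determine how much the simpler method can lose, or which working covariances are sure to help it.

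The closest comparison with independence is for the linear model. Bryan, Zhou and Li (2024) consider commuting $R$ and $\Sigma$ with corresponding eigenvalues $r_a$ and $\lambda_a$. They prove that weighting never increases the generalized variance exactly when
$$1\le r_a/r_b\le2\lambda_a/\lambda_b-1\quad\text{whenever }\lambda_a\ge\lambda_b.$$
This class always contains $\Sigma$. Worst-case losses in that model are given by Kantorovich-type inequalities (Bloomfield and Watson, 1975; Marshall and Olkin, 1990). Weighting after unweighted partialling out is known there as pseudo-generalized least squares (Fiebig, Bartels and Krämer, 1996).

In this paper we show that an unknown link reduces the class of guaranteed improvements to a one-parameter family, which usually excludes $\Sigma$. No commutativity is assumed. We also compute the sharp loss of every $R$. The main tool is a construction of covariate distributions under which pooled smoothing approximates any prescribed rank-one projection, or any direct sum of such projections.

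Section 2 derives the limit distribution under dependent covariates and corrects the published variance formula. Section 3 contains the main results. Section 4 gives exact calculations for two examples. Conditions and proofs are in the Appendix.

## 2 Bias-corrected GEE estimation with dependent covariates

We take the clusters to be independent and identically distributed. To allow unequal sizes, each cluster has one of finitely many observed types $\tau$, with probability $\pi_\tau>0$ and size $m_\tau$. Writing $\mathbb X$ for the matrix with rows $X_j^T$, we assume
$$E(\varepsilon\mid\tau,\mathbb X)=0,\qquad \operatorname{Var}(\varepsilon\mid\tau,\mathbb X)=\Sigma_\tau\succ0.$$

Let $\mathcal B$ be the space of symmetric block-diagonal matrices with one $m_\tau\times m_\tau$ block for each type. Their order is $\bar m=\sum_\tau m_\tau$. A working covariance is a positive definite $R\in\mathcal B$. Put $\Sigma=\bigoplus_\tau\Sigma_\tau$, with extreme eigenvalues $\lambda_-$ and $\lambda_+$, and assume $\kappa=\lambda_+/\lambda_->1$.

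Remove one positive component of $\beta$, leaving $\vartheta\in\mathbb R^d$ with $d=p-1$, and put $J_\beta=\partial\beta/\partial\vartheta^T$. Let $\hat g$ and $\hat g'$ be the intercept and slope of the local linear regression of all $Y_{ij}$ on $X_{ij}^T\beta$, with kernel $K$ and bandwidth $h$. Let $\hat\mu$ be the corresponding regression of $X_{ij}$ on $X_{ij}^T\tilde\beta$, where $\tilde\beta$ is an initial estimator. Define $\hat Z_i$ to have rows
$$\hat g'(X_{ij}^T\beta)\{X_{ij}-\hat\mu(X_{ij}^T\tilde\beta)\}^TJ_\beta,$$
and set
$$
\Psi_W(\vartheta)=\sum_{i=1}^n\hat Z_i^TW_{\tau_i}\{Y_i-\hat g(\mathbb X_i\beta)\},\qquad W\in\mathcal B. \tag{2.1}
$$
The estimator $\hat\vartheta_R$ of Lai et al. (2012) solves $\Psi_{R^{-1}}(\vartheta)=0$.

To describe its limit, let $\mathcal H$ be the Hilbert space of square-integrable functions $y(\tau,\mathbb X)\in\mathbb R^{m_\tau}$, with $\langle y,y'\rangle=E(y^Ty')$. We use the same bracket for matrices with columns in $\mathcal H$. An element $W\in\mathcal B$ acts by $y\mapsto W_\tau y$.

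Write $U_j=X_j^T\beta_0$, and let $\mathcal N$ be the closed subspace of vectors $(\phi(U_1),\dots,\phi(U_{m_\tau}))^T$. The orthogonal projection $P$ onto $\mathcal N$ is the population version of the pooled smoother. Put
$$Q=I-P,\qquad Z=\operatorname{diag}\{g'(U_j)\}(Q\mathbb X)J_{\beta_0},$$
so that $QZ=Z$. A *design* is a choice of $\beta_0$, $g$ and the law of $\mathbb X$ given $\tau$ that satisfies conditions C1–C3 of the Appendix.

**Theorem 1.** *Assume C1–C6, and let $\tilde\beta$ be $\sqrt n$-consistent. Uniformly over bounded $W\in\mathcal B$ and bounded $\sqrt n(\vartheta-\vartheta_0)$,*
$$
n^{-1/2}\Psi_W(\vartheta)=n^{-1/2}\sum_{i=1}^n(QWZ)_i^T\varepsilon_i-\langle Z,WZ\rangle\sqrt n(\vartheta-\vartheta_0)+o_p(1). \tag{2.2}
$$
*For $W=R^{-1}$, a root lies within $Cn^{-1/2}$ of $\vartheta_0$ with probability tending to one as $n\to\infty$ and then $C\to\infty$. Every $\sqrt n$-consistent sequence of roots satisfies $\sqrt n(\hat\vartheta_R-\vartheta_0)\to N(0,\Gamma(R))$ in distribution, where*
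$$
\Gamma(R)=V^{-1}\langle QWZ,\Sigma QWZ\rangle V^{-1},\qquad V=\langle Z,WZ\rangle. \tag{2.3}
$$

**Remark 1.** Theorem 1 of Lai et al. (2012) gives instead
$$\Gamma_0(R)=V^{-1}\langle WZ,\Sigma WZ\rangle V^{-1}.$$
The two agree if $PWZ=0$. This holds when all covariate vectors are independent and identically distributed, as in their simulations. In general, weighting undoes the centring, and the term called $Q_{41}$ in their proof is not negligible. This is the single-index version of the effect found by Lin and Carroll (2001). Section 4 gives an example in which the two formulas differ.

**Remark 2.** Since (2.2) is uniform in $W$, the matrix $R$ may be replaced by a consistent estimator. To estimate (2.3), apply the pooled smoother to $W\hat Z$ and use its residuals for $QWZ$, together with a consistent estimator of $\Sigma$. Consistency follows from (A.2) and (A.4).

Our benchmark is
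$$
\Gamma_*=\langle Z,A^{-1}Z\rangle^{-1},\qquad A=Q\Sigma Q\ \text{ on }\mathcal N^\perp. \tag{2.4}
$$
The Schur complement formula gives
$$c^T\Gamma_*^{-1}c=\min_{y\in\mathcal N}\langle Zc-y,\Sigma^{-1}(Zc-y)\rangle.$$
Thus $\Gamma_*$ is the usual semiparametric bound under Gaussian errors.

## 3 Safe working covariances and the efficiency loss

We call $R$ *safe* if $\det\Gamma(R)\le\det\Gamma(I)$ in every design. Write $G=\langle Z,Z\rangle$.

**Theorem 2.** *For every $p\ge2$, a working covariance is safe if and only if*
$$
R^{-1}=c(I-\theta\Sigma)\quad\text{for some }c>0\text{ and }0\le\theta\le\frac{2}{3\lambda_+}. \tag{3.1}
$$
*More precisely:*

*(i) Under (3.1), every design has $\det\Gamma(R)\le\det\Gamma(I)$ and $\operatorname{tr}\{G\Gamma(R)\}\le\operatorname{tr}\{G\Gamma(I)\}$. If $\theta>0$, both inequalities are strict unless $\Gamma(I)=\Gamma_*$.*

*(ii) If (3.1) fails, some design has $\Gamma(R)\succ\Gamma(I)$.*

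*(iii) If $p\ge3$ and $R$ is not a multiple of $I$, some design has $\Gamma(R)\npreceq\Gamma(I)$.*

By (ii), the necessity of (3.1) does not depend on using the determinant as the criterion.

**Remark 3.** The equation $1/\lambda=c(1-\theta\lambda)$ has at most two roots. If they are $\lambda_\pm$, then $\theta=1/(\lambda_-+\lambda_+)$. Hence *the true covariance is safe exactly when it has only two distinct eigenvalues and $\kappa\le2$.*

For a nonzero AR(1) correlation with three or more visits, the true covariance is therefore never safe. The same holds for a common nonzero exchangeable correlation with unequal cluster sizes.

For equal sizes $m\ge2$ and exchangeable correlation $\rho>0$, an exchangeable working correlation $\alpha$ is safe exactly when
$$
0\le\alpha\le\frac{2\rho}{1+(m+1)\rho}. \tag{3.2}
$$
The correct value $\alpha=\rho$ qualifies only for $\rho\le1/(m+1)$.

We next measure the size of the loss. Define
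$$
k(x)=\frac{(1+x)^2}{4x},\qquad
\chi(R)=\frac{\min_{t>0}\lambda_{\max}^2(tR^{-1}+t^{-1}\Sigma)}{4\lambda_{\min}(R^{-1}\Sigma)}.
$$

One could also tune $R$ to the design, as in Young and Shah (2024), or combine several equations (2.1), as in quadratic inference functions (Qu, Lindsay and Li, 2000). By (2.2), the smallest covariance $\Gamma_{\rm opt}$ obtainable from linear combinations of components of the $\Psi_W$, $W\in\mathcal B$, is given by
$$
c^T\Gamma_{\rm opt}^{-1}c=\sup\Big\{\frac{\langle y,Zc\rangle^2}{\langle y,\Sigma y\rangle}:\ y=\sum_{l=1}^dQW_lZ_l\ne0,\ W_l\in\mathcal B\Big\}, \tag{3.3}
$$
where $Z_l$ is the $l$th column of $Z$. In particular, $\Gamma_*\preceq\Gamma_{\rm opt}\preceq\Gamma(R)$ for all $R$.

We call a bound $\Gamma\preceq C\Gamma'$ *sharp* if, for every $C'<C$, some design has $\Gamma\succeq C'\Gamma'$.

**Theorem 3.** *Let $p\ge2$.*

*(i) For each $R$, every design satisfies $\Gamma(R)\preceq k(\chi(R))\Gamma_*$, and this bound is sharp.*

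*(ii) We have $\chi(I)=\kappa$ and $\chi(\Sigma)=k(\kappa)$. The resulting bound*
$$
\Gamma_{\rm opt}\preceq\Gamma(\Sigma)\preceq k(k(\kappa))\Gamma_*=\frac{(\kappa^2+6\kappa+1)^2}{16\kappa(\kappa+1)^2}\,\Gamma_*
$$
*is sharp for $\Gamma_{\rm opt}$ as well.*

*(iii) Every design satisfies $\Gamma(\Sigma)\preceq k(k(\kappa))\Gamma(I)$, and some design satisfies $\Gamma(\Sigma)\succeq0.95\,k(k(\kappa))\Gamma(I)$.*

*(iv) Every design satisfies $\Gamma_0(\Sigma)\preceq\Gamma_*\preceq\Gamma(\Sigma)\preceq k(\kappa)\Gamma_0(\Sigma)$, and the last bound is sharp.*

**Remark 4.** Part (ii) shows that $\Sigma$ minimizes the worst-case loss relative to $\Gamma_*$, although it is usually unsafe. The loss is small under moderate correlation. For three visits with AR(1) correlation $0.5$, we get $k(k(\kappa))=1.07$. For ten visits with exchangeable correlation $0.8$, we get $3.21$.

At the upper endpoint of (3.1), $\chi(R)=9\kappa^2/\{8(3\kappa-2)\}$ when $\kappa\ge2$. As $\kappa\to\infty$, the worst-case losses of independence, this safe choice and the true covariance are thus asymptotic to $\kappa/4$, $3\kappa/32$ and $\kappa/16$.

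By Theorem 2(iii), no nontrivial working covariance protects every contrast when $p\ge3$. This protection can be obtained by using the correlation in a correction step. Define
$$
\check\vartheta=\hat\vartheta_I-\theta\Big(\sum_{i=1}^n\hat Z_i^T\hat Z_i\Big)^{-1}\Psi_\Sigma(\hat\vartheta_I), \tag{3.4}
$$
with $\hat Z_i$ evaluated at $\hat\vartheta_I$. Here the residuals are multiplied by $\Sigma$ itself, or by a consistent estimator of it. On influence functions, (3.4) is one step of the classical Richardson iteration.

**Theorem 4.** *Under the conditions of Theorem 1, $\sqrt n(\check\vartheta-\vartheta_0)\to N(0,\check\Gamma)$ in distribution, where*
$$
0\preceq\check\Gamma-\Gamma_*\preceq\max_\pm(1-\theta\lambda_\pm)^2\{\Gamma(I)-\Gamma_*\}.
$$
*In particular, $\check\Gamma\preceq\Gamma(I)$ in every design if $0\le\theta\le2/\lambda_+$.*

## 4 Numerical studies

We evaluate the limiting variances exactly; no simulation is involved. Both examples have $g(u)=u$, $\beta_0=(1,0)^T$, and unit-variance errors with exchangeable correlation $\rho$. Let $R_\alpha$ denote the exchangeable working correlation with parameter $\alpha$.

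*Example 1.* Let $U_1,\dots,U_m,\xi$ be independent and uniform on $[-\sqrt3,\sqrt3]$. For $0<q<1$, put
$$
X_{j1}=U_j,\qquad X_{j2}=\sqrt{1-q}\,\xi+\sqrt{\frac q{m-1}}\sum_{l\ne j}U_l.
$$
The second covariate combines a cluster-level variable with a peer average. Here $Z_j=X_{j2}$, and its two summands are orthogonal eigenvectors of $Q\mathbf 1\mathbf 1^TQ$, with eigenvalues $m$ and $m-1$. Therefore
$$
m\Gamma(R_\alpha)=\frac{(1-q)(1-\alpha)^2\{1+(m-1)\rho\}+q\{1+(m-2)\rho\}}{\{(1-q)(1-\alpha)+q\}^2}.
$$
Differentiating at $q=0$ shows that the true correlation loses to independence for small $q$ whenever $\rho>1/m$. This simple design nearly reaches the threshold $1/(m+1)$ of Remark 3.

*Example 2.* All covariate entries are independent and uniform on $[-\sqrt3,\sqrt3]$. Here the true covariance is efficient.

Table 1 uses $m=2$ and $q=0.1$. The safe estimator uses the upper endpoint of (3.2), and the one-step estimator uses $\theta=2/(\lambda_-+\lambda_+)=1$. Coverage is that of the nominal 95% interval based on $\hat\vartheta_\Sigma$ and $\Gamma_0(\Sigma)$.

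| Example | $\rho$ | $\Gamma_*$ | $\Gamma(I)$ | $\Gamma(\Sigma)$ | Safe | One-step | $\Gamma_0(\Sigma)$ | Coverage |
|---|---|---|---|---|---|---|---|---|
| 1 | 0.50 | 1.429 | 1.450 | 1.446 | 1.431 | 1.429 | 1.364 | 94% |
| 1 | 0.80 | 1.667 | 1.720 | 2.102 | 1.667 | 1.667 | 1.286 | 87% |
| 1 | 0.90 | 1.743 | 1.810 | 3.244 | 1.743 | 1.744 | 1.000 | 72% |
| 1 | 0.95 | 1.781 | 1.855 | 4.965 | 1.781 | 1.781 | 0.672 | 53% |
| 2 | 0.50 | 0.750 | 1.000 | 0.750 | 0.760 | 0.750 | 0.750 | 95% |
| 2 | 0.90 | 0.190 | 1.000 | 0.190 | 0.361 | 0.190 | 0.190 | 95% |

*Table 1: Limiting variances multiplied by $m$, and limiting coverage.*

In Example 1, the published formula reports a growing gain as $\rho$ increases, while the actual variance deteriorates. Example 2 shows that a safe weight can give up part of the available gain.

## Appendix

We impose the following conditions.

- **C1.** The covariates are bounded. Given the type, each $U_j$ has a density that is positive and Lipschitz on a common compact interval $\mathcal I$ and zero outside it. Each pair $(U_j,U_l)$, $j\ne l$, has a bounded joint density.
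- **C2.** The link $g$ is twice continuously differentiable on $\mathbb R$.
- **C3.** The matrix $\langle Z,Z\rangle$ is positive definite.
- **C4.** The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **C5.** The conditional moment $E(\|\varepsilon\|^{4p}\mid\tau,\mathbb X)$ is bounded.
- **C6.** We have $h\to0$ and $nh^3\to\infty$. Unless $g$ is affine, also $nh^4\to0$.

As in Lai et al. (2012), the covariate distribution may depend on the position within the cluster. All designs constructed below have $g(u)=u$, so the negative results do not depend on undersmoothing. We write $|\cdot|$ for the Euclidean or Frobenius norm.

*Proof of Theorem 1.* Stack all observations, label them by $a,b,c$, and write $a\sim b$ if they belong to the same cluster. Let $\mathbf X$ be the stacked covariates and $\mathbf W,\boldsymbol\Sigma$ the corresponding block-diagonal matrices. Identify elements of $\mathcal H$ with their stacked values.

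Treat $t=\sqrt n(\vartheta-\vartheta_0,\tilde\vartheta-\vartheta_0)$ as a free parameter in a fixed ball of $\mathbb R^{2d}$. All bounds below are uniform in $t$. By linearity, we may fix $W$. Put
$$\delta_n=n^{-1/2}h^{-1},\qquad r_n=h+\delta_n+\{\log n/(nh)\}^{1/2}.$$
Condition C6 gives $r_n\to0$ and $h^{-3/2}+r_nh^{-2}=o(\sqrt n)$.

*Step 1: the weights.* Let $x_{ac}=(X_c-X_a)^T\beta/h$ and $s_l=(nh)^{-1}\sum_cx_{ac}^lK(x_{ac})$. The intercept and slope matrices are
$$
S_{ac}=\frac{K(x_{ac})(s_2-x_{ac}s_1)}{nh(s_0s_2-s_1^2)},\qquad
D_{ac}=\frac{K(x_{ac})(x_{ac}s_0-s_1)}{nh^2(s_0s_2-s_1^2)}.
$$
Bernstein's inequality on a polynomial grid gives the following, with probability tending to one and uniformly in $u,u'$.

- At most $Cnh$ indices $U_c$ lie within $2h$ of $u$.
- At most $Cnh^2$ pairs $c\sim c'$, $c\ne c'$, have $|U_c-u|\le2h$ and $|U_{c'}-u'|\le2h$.
- For $\psi(x)=x^lK(x)$, $l\le2$, and for $\psi(x)=xK^2(x)$, the sum $(nh)^{-1}\sum_c\psi\{(U_c-u)/h\}$ over any one type and position differs from its mean by $O(r_n)$.

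We work on this event. Each $x_{ac}$ is Lipschitz in $t$ with constant $O(\delta_n)$. At least half of each kernel window lies in $\mathcal I$, so $s_0s_2-s_1^2$ is bounded away from zero. Consequently,
$$
|S_{ac}|+h|D_{ac}|\le\frac C{nh}\,1\{|U_a-U_c|\le2h\}. \tag{A.1}
$$
The Lipschitz constants in $t$ obey the same bound multiplied by $\delta_n$. In particular, $S$ has bounded absolute row and column sums, and $|D|=O(h^{-3/2})$.

Let $f=\sum_{\tau,j}\pi_\tau f_{\tau j}$, where $f_{\tau j}$ are the index densities. If $U_a$ is at least $h$ from the ends of $\mathcal I$, then $s_1=O(r_n)$ and $s_0=f(U_a)+O(r_n)$.

*Step 2: the smoother and its transpose.* For bounded $y\in\mathcal H$, we claim that
$$
|Sy-Py|+|S^Ty-Py|=o_p(\sqrt n). \tag{A.2}
$$
By the Lipschitz bound, it suffices to take $t=0$. The $O(nh)$ coordinates within $2h$ of the ends are bounded and negligible. At the others, both $(Sy)_a$ and $(S^Ty)_a$ equal
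$$\{nhf(U_a)\}^{-1}\sum_cK(x_{ac})y_c+O(r_n).$$
Write $Py=\phi(U)$ and $K_h=K(\cdot/h)/h$. Given the cluster of $a$, the displayed kernel average has variance $O(1/(nh))$ and mean $\{K_h*(f\phi)\}(U_a)/f(U_a)+O(1/(nh))$. Since $K_h*(f\phi)\to f\phi$ in $L^2$, (A.2) follows.

*Step 3: uniform bounds.* Condition on the types and covariates. Martingale differences satisfy $\|\sum_ie_i\|_{2p}^2\le C\sum_i\|e_i\|_{2p}^2$, by the Burkholder and Minkowski inequalities. Apply this once to linear forms and to the diagonal cluster blocks of a quadratic form, and twice to its off-diagonal blocks. By C5,
$$
\|\ell^T\varepsilon\|_{2p}\le C|\ell|,\qquad
\|\varepsilon^TM\varepsilon-\operatorname{tr}(M\boldsymbol\Sigma)\|_{2p}\le C|M|. \tag{A.3}
$$
Suppose $\ell(t)$ or $M(t)$ has norm and Lipschitz constant $O(L_n)$. Since $2p>2d$, Kolmogorov's criterion shows that the supremum of the corresponding centred form is $O_p(L_n)$.

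Let $\tilde S$ be the smoother at $\tilde\beta$, and put $H=(I-\tilde S)\mathbf XJ_\beta$. Then
$$\hat Z=\bar Z+\operatorname{diag}(D\varepsilon)H,\qquad \bar Z=\operatorname{diag}\{Dg(U)\}H.$$
The rows of $D$ sum to zero, so $\{Dg(U)\}_a=\sum_cD_{ac}\{g(U_c)-g(U_a)\}$. By Step 1, the entries of $Dg(U)$ and $H$ are bounded and have Lipschitz constants $O(\delta_n)$. At $t=0$, $Dg(U)=g'(U)+O(h)$.

Thus (A.2) gives $|\bar Z-Z|=o_p(\sqrt n)$. Taking $M=D^TD$ gives $|D\varepsilon|^2=O_p(h^{-3})$. Hence
$$
|\hat Z-Z|=o_p(\sqrt n). \tag{A.4}
$$

The matrix $(I-S)^T\mathbf W\bar Z$ does not involve the errors. It is within $o_p(\sqrt n)$ of $QWZ$ by (A.2), and has Lipschitz constant $O(\sqrt n\delta_n)$. Therefore
$$
\bar Z^T\mathbf W(I-S)\varepsilon=(QWZ)^T\varepsilon+o_p(\sqrt n). \tag{A.5}
$$

*Step 4: the noise in the slope.* Component $l$ of $(\hat Z-\bar Z)^T\mathbf W(I-S)\varepsilon$ is a quadratic form with matrix $D^T\operatorname{diag}(H_{\cdot l})\mathbf W(I-S)$. By Step 3, its centred part is $O_p(h^{-3/2})$. Its conditional mean is
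$$\sum_{a\sim b}H_{al}\mathbf W_{ab}\Delta_{ab},\qquad \Delta=D\boldsymbol\Sigma(I-S)^T.$$
Every entry of $\Delta$ is $O(1/(nh^2))$. There are $O_p(nh)$ observations $a$ whose index is within $4h$ of an end of $\mathcal I$ or of another index in the same cluster. They contribute $O_p(1/h)$.

For any other $a$ and any $b\sim a$,
$$(D\boldsymbol\Sigma)_{ab}=D_{aa}\boldsymbol\Sigma_{ab}=O(r_n/(nh^2)).$$
In the sum $(D\boldsymbol\Sigma S^T)_{ab}=\sum_{c\sim c'}D_{ac}\boldsymbol\Sigma_{cc'}S_{bc'}$, the terms with $c\ne c'$ contribute $O(1/(nh))$ by the pair count in Step 1. Those with $c=c'$ vanish unless $b=a$, in which case they sum to
$$
\frac1{nh^2}\Big\{\frac1{nhs_0s_2}\sum_cx_{ac}K^2(x_{ac})\boldsymbol\Sigma_{cc}+O(r_n)\Big\}=O\Big(\frac{r_n}{nh^2}\Big).
$$
Here we used that $xK^2(x)$ is odd and the densities are Lipschitz. The conditional mean is thus $O_p(r_nh^{-2})=o_p(\sqrt n)$, and (A.5) also holds with $\hat Z$ in place of $\bar Z$.

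*Step 5: conclusion.* Entrywise,
$$g(U)=g(\mathbf X\beta)-\operatorname{diag}\{g'(U)\}\mathbf XJ_{\beta_0}(\vartheta-\vartheta_0)+O(1/n).$$
Also $(I-S)g(\mathbf X\beta)$ is $O(h^2)$ entrywise, and is zero for affine $g$. By (A.2) and C6,
$$(I-S)Y=(I-S)\varepsilon-Z(\vartheta-\vartheta_0)+e,\qquad |e|=o_p(1).$$
Multiplying by $\hat Z^T\mathbf W$ and using (A.4), Step 4 and the law of large numbers proves (2.2).

Since $V\succ0$, we have $(\vartheta-\vartheta_0)^T\Psi_W(\vartheta)<0$ on the sphere of radius $Cn^{-1/2}$, with probability arbitrarily close to one for large $C$ and $n$. Brouwer's theorem gives a root inside it. The central limit theorem then gives (2.3). $\square$

The negative results are proved through finite-dimensional models. A *configuration* consists of:

- a space $\mathbb R^{\bar m\times\nu}$ with the trace inner product, on which $\mathcal B$ acts by left multiplication;
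- a partition of the $\nu$ columns into groups, with one element $v_s$, possibly zero, supported on each group $s$;
- linearly independent elements $z=(z_1,\dots,z_d)$ orthogonal to every $v_s$.

Let $Q_0$ project onto the orthogonal complement of the $v_s$. Define $A_0$, $\gamma(R)$ and $\gamma_*$ by using $(z,Q_0)$ for $(Z,Q)$ in (2.3) and (2.4).

**Lemma 1.** *For every configuration there is a sequence of designs with $g(u)=u$ along which $\Gamma_*\to\gamma_*$ and, for all $W,W'\in\mathcal B$,*
$$
\langle Z,WZ\rangle\to\langle z,Wz\rangle,\qquad
\langle QWZ,\Sigma QW'Z\rangle\to\langle Q_0Wz,\Sigma Q_0W'z\rangle.
$$

*Proof.* If $v_s=0$, add to its group a column on which $v_s$ is nonzero and $z$ vanishes. This changes none of the limits. By continuity, we may then perturb the $v_s$ and project $z$ so that every entry of $v=\sum_sv_s$ is nonzero.

Independently of the type, draw a uniform column $\omega$, belonging to group $s(\omega)$. Draw an independent $\xi$ with density
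$$
\frac1{2|x|^3\log\Lambda},\qquad x_0\le|x|\le\Lambda x_0,
$$
where $x_0$ is chosen to make the total mass one. Then $E\xi^2=1$. The map
$$(\iota y)_j=\xi\sqrt{\nu/\pi_\tau}\;y_{(\tau,j),\omega}$$
is an isometry into random cluster vectors, and it commutes with $\mathcal B$.

Let $b$ bound the entries of $\iota v$ in absolute value, and put $L_j=(\iota v)_j+3b\,s(\omega)$. The value $L_j$ determines both $s(\omega)$ and $(\iota v)_j$. In particular, $(\iota v_s)_j=\phi_s(L_j)$ for a Lipschitz function $\phi_s$. Let $P_L$ denote the pooled projection defined with $L$ in place of $U$.

Fix $y$ orthogonal to all $v_s$. For an entry $a=(\tau,j,\omega)$, put
$$c_a=|v_a|\sqrt{\nu/\pi_\tau},\qquad 1_a(u)=1\{x_0c_a\le|u|\le\Lambda x_0c_a\}.$$
This entry contributes $v_a^21_a(u)/(2|u|^3\log\Lambda)$ to the pooled density of $(\iota v)_j$ at $u$. The accompanying value of $(\iota y)_j$ is $uy_a/v_a$. Hence, with $0/0=0$,
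$$
\|P_L\iota y\|^2=\sum_s\int\frac{\{\sum_{a\in s}1_a(u)v_ay_a\}^2}{\sum_{a\in s}1_a(u)v_a^2}\,\frac{du}{2|u|\log\Lambda}.
$$
The integrand vanishes when all the indicators equal one, because $y\perp v_s$. Applying Cauchy–Schwarz on the remaining range gives
$$
\|P_L\iota y\|^2\le\frac{2\log(\max_a c_a/\min_a c_a)}{\log\Lambda}\,|y|^2. \tag{A.6}
$$

Now choose a compact interval containing the range of the $L_j$. Given $(\tau,\omega,\xi)$, draw the $U_j$ independently on this interval, with densities proportional to $\exp\{-(u-L_j)^2/\eta^2\}$. Set
$$X_j=\big(U_j,\ (\iota z)_j+\eta\zeta_j\big),\qquad \beta_0=(1,0,\dots,0)^T,$$
where the $\zeta_j$ are independent and uniform on $[-1,1]^d$. Conditions C1 and C2 hold. Extend $P$, as the projection onto $\mathcal N$, to functions of all these variables. Then $Z=Q(\iota z+\eta\zeta)$.

Each $U_j$ is drawn from $L_j$ by the same transition kernel, so $\|P\iota y\|\le\|P_L\iota y\|$. For fixed $\Lambda$, we also have
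$$\|Q\iota v_s\|\le\|\phi_s(L)-\phi_s(U)\|\to0\qquad(\eta\to0).$$
By (A.6), taking $\Lambda\to\infty$ and $\eta\to0$ sufficiently fast gives $\|Q\iota-\iota Q_0\|\to0$.

It follows that $Z-\iota z\to0$ and $QWZ-\iota Q_0Wz\to0$. This proves the two displayed limits, and C3 holds eventually. Finally, $AQ\iota A_0^{-1}z-Z\to0$ and $\|A^{-1}\|\le1/\lambda_-$. Thus $A^{-1}Z-\iota A_0^{-1}z\to0$, and $\Gamma_*\to\gamma_*$. $\square$

Placing $d$ copies of a one-vector configuration on disjoint columns gives covariance matrices $\gamma(R)I_d$ and $\gamma_*I_d$. A strict scalar inequality therefore yields a matrix inequality for actual designs in every dimension.

Let $\phi_\pm$ be unit eigenvectors of $\Sigma$ for $\lambda_\pm$. For $x\in[\lambda_-,\lambda_+]$, an *elementary block* is a single-column group containing a unit vector $e(x)\in\operatorname{span}(\phi_-,\phi_+)$ with $e(x)^T\Sigma e(x)=x$. Its $v_s$ is a nonzero vector perpendicular to $e(x)$ in that plane. Then
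$$
A_0e(x)=xe(x),\qquad Q_0\Sigma^{-1}e(x)=\frac{\lambda_-+\lambda_+-x}{\lambda_-\lambda_+}\,e(x). \tag{A.7}
$$

*Proof of Theorem 2.* (i) Both comparisons are invariant under invertible linear changes of the columns of $Z$. We may therefore assume that $G=I$ and $\Gamma(I)=\langle Z,AZ\rangle=\operatorname{diag}(x_1,\dots,x_d)$. Rescaling $R$, take $c=1$.

Put $\varphi(x)=x(1-\theta x)^2$. Since $\varphi''(x)=2\theta(3\theta x-2)$, this function is concave on $[\lambda_-,\lambda_+]$, strictly so if $\theta>0$. We have $QWZ=(I-\theta A)Z$. Jensen's inequality for the spectral measure of $A$ gives
$$
\Gamma(R)_{ll}=\frac{\langle Z_l,\varphi(A)Z_l\rangle}{(1-\theta x_l)^2}\le x_l.
$$
Summation proves the trace inequality, and Hadamard's inequality proves the determinant inequality. If $\theta>0$, equality in either forces $AZ_l=x_lZ_l$ for all $l$, and then $\Gamma(I)=\Gamma_*$.

(ii) Suppose $\gamma(R)\le\gamma(I)$ in every one-vector configuration. By Lemma 1, it suffices to deduce (3.1).

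For orthonormal $z,e\in\mathbb R^{\bar m\times\nu}$, put $w=\langle z,Wz\rangle>0$ and $t=\langle e,Wz\rangle/w$. Use one group, with $v=Wz-w(z+te)$. This is orthogonal to both $z$ and $e$, so $Q_0Wz=w(z+te)$. Hence
$$
\gamma(R)-\gamma(I)=2t\langle e,\Sigma z\rangle+t^2\langle e,\Sigma e\rangle\le0. \tag{A.8}
$$

First take $z=I/\sqrt{\bar m}$. If $W\notin\operatorname{span}(I,\Sigma)$, let $e$ be the normalized component of $W$ orthogonal to that span. Then $t\ne0$ and $\langle e,\Sigma z\rangle=0$, contradicting (A.8). Thus $W=c_0I-c_1\Sigma$.

Next choose a unit vector $y$ with $y^T\Sigma y=\lambda_+-2\delta$, where $\delta>0$ is small. Take the two-column matrices
$$z=(\phi_+,y)/\sqrt2,\qquad e=(\phi_+,-y)/\sqrt2.$$
Then $\langle e,\Sigma z\rangle=\delta$ and $t=-c_1\delta/w$, with $w=c_0-c_1(\lambda_+-\delta)$. Inequality (A.8) becomes
$$c_1\{c_1(\lambda_+-\delta)-2w\}\le0.$$
As $w>0$, this forces $c_1\ge0$, and hence $c_0>0$. It then gives $3c_1(\lambda_+-\delta)\le2c_0$. Letting $\delta\to0$ proves (3.1).

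(iii) By (ii), we may assume $W=I-\theta\Sigma$ with $\theta>0$. It suffices to treat $d=2$, since further coordinates can be placed on separate columns.

Take three elementary blocks with distinct values $x_1,x_2,x_3$. Let $u$ be the normalized sum of the three vectors $e(x_l)$, and let $z=(z_1,z_2)$ complete it to an orthonormal basis of their span. Put
$$A_z=\langle z,A_0z\rangle,\qquad c=\langle z,A_0u\rangle,\qquad y=-\theta(I-\theta A_z)^{-1}c.$$
The vectors $u,A_0u,A_0^2u$ are independent by the Vandermonde determinant. Therefore $c$ and $A_zc$ are independent, and so are $c$ and $y$.

Since $Q_0Wz\langle z,Wz\rangle^{-1}=z+uy^T$,
$$\gamma(R)-\gamma(I)=yc^T+cy^T+\langle u,A_0u\rangle yy^T.$$
Its determinant is $-\det(y,c)^2<0$, so it has a positive eigenvalue. Lemma 1 completes the proof. $\square$

*Proof of Theorem 3.* We use the matrix Cauchy and Kantorovich inequalities (Marshall and Olkin, 1990). If $0\prec aI\preceq T\preceq bI$ and $F$ is an isometry, then
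$$
(F^*T^{-1}F)^{-1}\preceq F^*TF\preceq k(b/a)(F^*T^{-1}F)^{-1}. \tag{A.9}
$$
They hold for Hilbert space operators as well. The first is a Schur complement inequality. The second follows from $T\preceq(a+b)I-abT^{-1}$ and $a+b-abx\le k(b/a)/x$ for $x>0$.

(i) Put $W=R^{-1}$ and $a=\lambda_{\min}(W\Sigma)$. Let $y\in\mathbb R^{\bar m\times\bar m}$ maximize $\langle y,Wy\rangle\langle y,\Sigma y\rangle$ subject to $|y|=1$. Denote the two factors by $w$ and $\sigma$, and set $b=w\sigma$.

The matrices $yy^T$ range over the convex set of positive semidefinite matrices with trace one. First-order optimality on this set gives
$$
W/w+\Sigma/\sigma\preceq2I,\qquad (W/w+\Sigma/\sigma)y=2y. \tag{A.10}
$$
For every $t>0$, we have $\lambda_{\max}(tW+\Sigma/t)\ge tw+\sigma/t\ge2\sqrt b$. By (A.10), equality holds at $t=\sqrt{\sigma/w}$. Thus $\chi(R)=b/a$.

Let $B=QWQ$ on $\mathcal N^\perp$. From $\Sigma\succeq aW^{-1}$, (A.9) and (A.10),
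$$aB^{-1}\preceq A\preceq\sigma(2I-B/w)\preceq bB^{-1}.$$
Hence $T=B^{1/2}AB^{1/2}$ has spectrum in $[a,b]$. For the isometry $F=B^{1/2}ZV^{-1/2}$,
$$
V^{1/2}\Gamma(R)V^{1/2}=F^*TF,\qquad V^{1/2}\Gamma_*V^{1/2}=(F^*T^{-1}F)^{-1}. \tag{A.11}
$$
The upper bound follows from (A.9).

For sharpness, put $B_0=Q_0WQ_0$ and use two groups. The first contains $y$, with $v_1=Wy-wy$. By (A.10), $B_0y=wy$ and $A_0y=\sigma y$, so $A_0B_0y=by$. The second contains an eigenvector $y'$ of $\Sigma W$ for the eigenvalue $a$, with $v_2=0$.

Rescale so that $\langle y,Wy\rangle=\langle y',Wy'\rangle=1$, and take $z=y\oplus y'$. Then $\gamma(R)=(a+b)/4$ and $\gamma_*^{-1}=a^{-1}+b^{-1}$. Thus $\gamma(R)/\gamma_*=k(b/a)$, and Lemma 1 applies.

(ii) For $R=I$, we have $(a,b)=(\lambda_-,\lambda_+)$. For $R=\Sigma$, we have $a=1$ and $b=k(\kappa)$: the upper bound on $b$ is (A.9), and $(\phi_-+\phi_+)/\sqrt2$ attains it.

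It remains to prove sharpness for $\Gamma_{\rm opt}$. Write $k_1=k(\kappa)$ and $\bar\lambda=(\lambda_-+\lambda_+)/2$. Consider the one-vector configuration
$$
z=\Big(\phi_-,\ \phi_+,\ \frac{\phi_-+\phi_+}{\sqrt2},\ \frac{\phi_--\phi_+}{\sqrt2},\ \epsilon I\Big).
$$
The first four columns are elementary blocks, and the rest form one group with $v_s=0$. By (A.7),
$$\gamma_*^{-1}\ge\lambda_-^{-1}+\lambda_+^{-1}+2/\bar\lambda=2(1+k_1)/\bar\lambda.$$

For any $W\in\mathcal B$, put $w_\pm=\phi_\pm^TW\phi_\pm$ and $\bar w=(w_-+w_+)/2$. The first four columns contribute $4\bar w$ to $\langle z,Wz\rangle$. Since $\Sigma$ preserves their plane, each such column $e$ contributes at least $(e^TWe)^2e^T\Sigma e$ to $\Omega(W)=\langle Q_0Wz,\Sigma Q_0Wz\rangle$. Their total contribution is at least
$$\lambda_-w_-^2+\lambda_+w_+^2+2\bar\lambda\bar w^2\ge2\bar\lambda(1+1/k_1)\bar w^2.$$
The last group contributes $\epsilon^2\operatorname{tr}W$ and $\epsilon^2\operatorname{tr}(W\Sigma W)$ to the two quantities. Cauchy–Schwarz now gives
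$$
\langle z,Wz\rangle^2\le C_\epsilon\,\Omega(W),\qquad C_\epsilon=\frac{8k_1}{\bar\lambda(1+k_1)}+\epsilon^2\operatorname{tr}\Sigma^{-1}.
$$

For $d$ copies of this configuration, the quotient in (3.3) is therefore at most $C_\epsilon|c|^2$. Its denominator is at least $\epsilon^2\lambda_-\sum_l|W_l|^2$. The quotient thus converges uniformly in nonzero $(W_1,\dots,W_d)$ and unit $c$ along the designs of Lemma 1. It follows that $\Gamma_{\rm opt}\succeq\{C_\epsilon^{-1}-o(1)\}I$. Finally,
$$\frac{2(1+k_1)}{\bar\lambda C_\epsilon}\to k(k_1)\qquad(\epsilon\to0).$$

(iii) The upper bound follows from (ii) and $\Gamma_*\preceq\Gamma(I)$. For the lower bound, rescale so that $\lambda_-=1$ and take
$$z=\sqrt q\,e(\lambda_+)\oplus\sqrt{1-q}\,e(\bar\lambda),\qquad q=\frac{\kappa+1}{\kappa+3}.$$
By (A.7), $\gamma(I)=q(\kappa+1)$ and $\gamma(\Sigma)=\kappa(1+k_1)/(4q)$. Therefore
$$
k(k_1)\frac{\gamma(I)}{\gamma(\Sigma)}=1+\frac{(\kappa-1)^2}{\kappa(\kappa+3)^2}.
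$$
The right side is largest at $\kappa=3+2\sqrt3$, where it is less than $1.052<1/0.95$. Apply Lemma 1.

(iv) For $R=\Sigma$, we have $\Gamma_0(\Sigma)=V^{-1}$ and $I\preceq T\preceq k_1I$. The inequalities follow from (A.9) and (A.11). The block $z=e(\bar\lambda)$ attains the last one, so Lemma 1 gives sharpness. $\square$

*Proof of Theorem 4.* Let $\Pi$ be the projection of $\mathcal N^\perp$ onto the orthogonal complement of the columns of $Z$. Put $F_I=ZG^{-1}$. Applying (2.2) with $W=I$ and $W=\Sigma$, and using (A.4), gives
$$
\sqrt n(\check\vartheta-\vartheta_0)=n^{-1/2}\sum_{i=1}^n\check F_i^T\varepsilon_i+o_p(1),\qquad \check F=F_I-\theta\Pi AF_I.
$$

Let $F_*=A^{-1}Z\Gamma_*$. Every $F$ with columns in $\mathcal N^\perp$ and $\langle Z,F\rangle=I$ satisfies
$$\langle F,AF\rangle=\Gamma_*+\langle F-F_*,A(F-F_*)\rangle.$$
The columns of $E=F_I-F_*$ lie in the range of $\Pi$, and $\Pi AF_*=0$. With $A_1=\Pi A\Pi$, it follows that $\check F-F_*=(I-\theta A_1)E$. Hence
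$$
\check\Gamma-\Gamma_*=\langle E,A_1(I-\theta A_1)^2E\rangle,\qquad \Gamma(I)-\Gamma_*=\langle E,A_1E\rangle.
$$
On the range of $\Pi$, the spectrum of $A_1$ lies in $[\lambda_-,\lambda_+]$. This proves the theorem. $\square$
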